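# The Price of Length in PAC-Learning Observable Probabilistic Automata with Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many runs of length $L$ are needed to learn a probabilistic automaton with inputs, that is, a time-homogeneous POMDP. The automaton is assumed *observable*: whatever the inputs, a short prefix of a run separates any two distributions on the states in proportion to their distance. Earlier bounds for such machines are at least polynomial in $L$. We prove that, for fixed accuracy, confidence and observability parameters, $(d\log L)^{O(d)}$ runs suffice, where $d$ is the number of parameters of the machine. The hypothesis is accurate in variation distance under all input strategies at once.

The exponent is unavoidable. For one-step observable machines with two inputs, $n\ge4$ states and at least $2n$ output letters, the optimal number of runs is $(\log L)^{\Theta(d)}$ whenever $d$ lies between a large constant and $\sqrt{\log L}$. Four states and $\log L$ letters already force $L^{\Omega(1)}$ runs, even just to find a good strategy for reaching a goal. In contrast, deterministic machines with separated emission laws need a number of runs polynomial in their size and in $\log L$. All results concern the number of runs, not computation time.

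## 1 Introduction

### 1.1 Context

PAC bounds for Probabilistic Deterministic Finite Automata (PDFA) involve the size of the target, the distinguishability $\mu$ of its states, and the length $L$ of its strings [4, 17]. Castro and Gavaldà [2] asked whether the enormous sample sizes in these bounds are inherent, and which of the parameters can be dispensed with. They also proposed to compare states by the probabilities of *prefixes*. Unlike the probabilities of whole strings, these need not vanish as strings get longer, so it makes sense to fix $\mu$ and ask what length alone costs.

For PDFA and the variation distance, length costs nothing [16]. But the test targets of [2], two of which come from [7], point outside that class. One is presented as a nondeterministic machine, and another is a maze, where a learner would naturally choose its own moves. A machine with both features is a partially observable Markov decision process (POMDP).

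For machines with inputs, the cost of length is the *horizon question* of Jiang and Agarwal [11]: if the total reward of a run is at most 1, do longer runs require more runs? When the state is visible, the answer is no. Wang *et al.* [19] obtained a bound polynomial in the size and in $\log L$. Li, Wang and Yang [14] removed $L$ altogether, and Zhang, Ji and Du [20] did so with polynomial dependence on the size. Logarithmic dependence is also known for mixtures of such machines when the component is revealed after each run [21].

With hidden states, some assumption is needed to avoid exponential bounds [13]. A standard one is observability [6, 8], or the closely related revealing condition. Under its one-step form, a number of runs polynomial in the size, $1/\mu$ and $L$ suffices [12, 15]. The lower bounds of [3] also grow with $L$, but they are stated for machines whose transitions may change at every step. For a fixed hidden-state machine of this kind, we know of no earlier upper bound that is subpolynomial in $L$, and of no result excluding a bound polynomial in the size and in $\log L$.

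### 1.2 Our Results

We answer the horizon question for observable machines. Let the target have $n$ states, input alphabet $A$ and output alphabet $\Sigma$. It has $d=n^2|A|+n|\Sigma|+n$ parameters.

1. If the target is observable with constant $\mu$ from prefixes of $m$ steps (Definition 1), then
$$\left(\frac{dm}{\mu}\log\frac{2L}{\epsilon\delta}\right)^{O(d)}\frac1{\epsilon^2}$$
runs suffice to learn it within $\epsilon$ under every strategy, with confidence $1-\delta$ (Theorem 7). For fixed size this is an exponential improvement in $L$.

2. For $m=1$, $\mu=1/4$, two inputs, $n\ge4$, $|\Sigma|\ge2n$ and $C\le d\le\sqrt{\log L}$, every learner with $\epsilon=\delta=1/10$ needs $(\log L)^{\Omega(d)}$ runs. For $n=4$ and $|\Sigma|=\lceil\log L\rceil$ it needs $L^{\Omega(1)}$ runs (Theorem 12 and Corollary 13). So no bound of the form $\mathrm{poly}(d)\,L^{o(1)}$ exists, and a power of $L$ must remain in the polynomial bounds of [12, 15].

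3. If the target is deterministic and its emission laws are pairwise $\mu$ apart, then $\mathrm{poly}(n,|A|,|\Sigma|,1/\mu,\log(L/\epsilon\delta))/\epsilon^2$ runs suffice (Theorem 8).

The upper bound starts from the fact that an observable machine forgets all but the last $O(\log L)$ steps. There are still polynomially many such windows, too many to explore one by one. However, their probabilities are polynomials of degree $O(\log L)$ in only $d$ variables. After sorting the candidate machines into few classes, we can measure the learner's progress in a space of dimension $(\log L)^{O(d)}$.

The lower bound hides rare excursions in a background that often imitates them by chance. To reach the goal one must recognize an excursion while it lasts, and false alarms are dangerous. This requires guessing all the parameters of the excursions at once, and a wrong guess teaches almost nothing.

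Several tools are borrowed. Lemma 2 is a Hellinger inequality of a familiar kind [9, 10]. Lemma 4 is a truncated form of the determinant argument used for linear bandits and the eluder dimension [5, 18]. For $m=1$, Lemma 5 is due to Golowich, Moitra and Rohatgi [8], with better constants. We prove the versions that we need.

## 2 Preliminaries

A *machine* $\theta$ has $n$ states, an initial distribution $\iota$, an emission law $\gamma(q,\cdot)$ on $\Sigma$ for each state $q$, and a stochastic matrix $T_a$ for each $a\in A$. In one step the current state emits a letter $\sigma$, an input $a$ is supplied, and the state moves according to $T_a$. A *run* is the word $\sigma_1a_1\dots\sigma_La_L$ produced in $L$ steps. States are never shown.

A *strategy* $\pi$ chooses each input, possibly at random, from everything seen so far. For a word $w=\sigma_1a_1\dots\sigma_ta_t$, let $\pi(w)$ be the product of the probabilities that $\pi$ gives to its inputs, and let
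$$M_w=\prod_{i=1}^t\operatorname{diag}(\gamma(\cdot,\sigma_i))\,T_{a_i}.$$
Starting from a distribution $b$ on states, the prefix $w$ has probability $\pi(w)\|bM_w\|_1$. We write $P^\pi_\theta$ for the law of a run.

The learner knows $n,A,\Sigma,L$ and the parameters of the target class. It obtains one run at a time, under strategies that it may choose adaptively. A hypothesis $\theta'$ is *$\epsilon$-accurate* if $\mathrm{TV}(P^\pi_{\theta'},P^\pi_\theta)\le\epsilon$ for every $\pi$, where TV is half the $L_1$ distance. For any reward function from runs to $[0,1]$, a strategy optimal for such a hypothesis is $2\epsilon$-optimal for the target.

**Definition 1.** *A machine is $(\mu,m)$-observable if, for every strategy and all distributions $b,b'$ on states, the laws of the first $m$ steps from $b$ and from $b'$ have $L_1$ distance at least $\mu\|b-b'\|_1$.*

For $m=1$ this is the observability of [6, 8]. In general it holds whenever, under each strategy, some prefix of at most $m$ steps has probabilities differing by $\mu\|b-b'\|_1$. It thus extends the prefix test of [2] from states to distributions on states.

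The extension is needed because separating single states is no restriction on a nondeterministic machine. Split each state $q$ into two copies, entered with equal probability, that emit an extra bit of bias $\pm\beta_q$. Distinct positive $\beta_q$ separate all the states, yet the extra bits are pure noise.

A *deterministic machine* has a fixed initial state, and its next state is a function $\tau(q,\sigma,a)$. This is a PDFA with inputs, also called a regular decision process [1]. It is *$\mu$-separated* if its emission laws are pairwise at variation distance at least $\mu$.

A *source* is any rule that assigns to each word a law for the next letter. Both kinds of machine are sources, with arbitrary choices after impossible words. The Hellinger distance is given by $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and satisfies $\mathrm{TV}\le h\le\sqrt{2\,\mathrm{TV}}$. For two sources, $h_\pi$ denotes the Hellinger distance between their runs under $\pi$. Logarithms are in base 2.

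**Lemma 2.** *Let $P,Q$ be laws of finite sequences, specified by their conditional laws. For a prefix $x$, let $h^2(x)$ be the squared Hellinger distance between the two laws of the next symbol. Let $Y$ be the sum of $h^2(x)$ over the proper prefixes of the sequence, and put $y=E_P\min(1,Y)$. Then*
$$y/6\le h^2(P,Q)\le15y.$$

*Proof.* Splitting a prefix $x$ according to the next symbol decreases $\sum\sqrt{PQ}$ by $\sqrt{P(x)Q(x)}\,h^2(x)/2$. Hence, for any stopping rule, the squared distance between the stopped laws is
$$\sum_x\sqrt{P(x)Q(x)}\;h^2(x),\tag{1}$$
summed over the prefixes at which the rule continues.

Consider the minimal prefixes with $Q(x)<P(x)/4$. On these, $P(x)\le4(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so their total $P$-probability is at most $4h^2(P,Q)$. By (1), the sequences with no such prefix contribute at most $2h^2(P,Q)$ to $E_PY$. This proves the first inequality.

For the second, stop as soon as $Q(x)>4P(x)$, or just before a step that would take the partial sum of $Y$ above 1. By (1), the stopped laws have squared distance $e\le2y$. Let $F$ be the event of stopping early. Then $P(F)\le e+y$ and $Q(F)\le2P(F)+2e$. Therefore
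$$h^2(P,Q)\le e+P(F)+Q(F)\le6e+3y\le15y.\qquad\square$$

For two sources under a common strategy, the inputs contribute nothing to $Y$. So $Y$ is a function of the run that does not depend on the strategy.

## 3 Description of the Algorithm

The algorithm, shown in Figure 1, receives a finite set $\Theta$ of candidate machines, a tolerance $\alpha$ and a bound $T$ on the number of stages. At each stage it finds a strategy on which two surviving candidates disagree, tries it, and discards the candidates that predicted it badly. The main task of the analysis is to show that few stages occur.

> **Learner**$(\Theta,\alpha,T)$
>
> 1. Set $V\leftarrow\Theta$ and $N_0\leftarrow\lceil2\alpha^{-2}\ln(2T|\Theta|/\delta)\rceil$.
> 2. Repeat at most $T$ times:
>    - Find $\theta,\theta'\in V$ and $\pi$ with $\mathrm{TV}(P_\theta^\pi,P_{\theta'}^\pi)>\epsilon/2$. If there are none, go to step 3.
>    - Obtain $N_0$ runs under $\pi$. Let $\hat\theta\in V$ maximize their likelihood.
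>    - Delete from $V$ every $\theta$ with $h_\pi(\theta,\hat\theta)>\alpha$.
> 3. Return any member of $V$.

**Fig. 1.** The learning algorithm

The candidates are the machines of a slightly enlarged class whose parameters are multiples of $2^{-\Lambda}$. For observable targets we take all such $(\mu/2,m)$-observable machines. For deterministic targets we take all such $\mu/2$-separated machines, and set $m=1$. In both cases
$$\Lambda=\left\lceil\left(\frac{dm}{\mu}\log\frac{2L}{\epsilon\delta}\right)^{c}\right\rceil,$$
where $c$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $c$.

Rounding the target to this grid changes the law of $t$ steps, from any state and under any strategy, by at most $td2^{-\Lambda}$ in $L_1$. The same bound holds from the initial distribution. By linearity, the distance in Definition 1 changes by at most $md2^{-\Lambda}\|b-b'\|_1$. So in either case the rounded target belongs to $\Theta$. We call it $\theta^*$.

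## 4 Analysis

We first suppose that the runs come from $\theta^*$. A long execution then yields many machines, each of which is refuted by one strategy after agreeing with the target on all earlier ones.

**Lemma 3.** *With probability at least $1-\delta/2$, the machine $\theta^*$ is never deleted, and each stage $i$, with strategy $\pi_i$, has a machine $\theta_i\in\Theta$ such that*
$$h_{\pi_i}(\theta_i,\theta^*)>\epsilon/4,\qquad h_{\pi_i}(\theta_j,\theta^*)\le2\alpha\quad\text{for all }j>i.$$

*Proof.* Suppose $h_\pi(\theta,\theta^*)>\alpha$. Markov's inequality, applied to the square root of the likelihood ratio, shows that $\theta$ is at least as likely as $\theta^*$ with probability at most $(1-\alpha^2/2)^{N_0}$. By a union bound, with probability $1-\delta/2$ we have $h_\pi(\hat\theta,\theta^*)\le\alpha$ at every stage. Then $\theta^*$ survives, and all survivors are within $2\alpha$ of it under $\pi$. Let $\theta_i$ be whichever of the two machines selected at stage $i$ is farther from $\theta^*$ under $\pi_i$. $\square$

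Such a sequence is short if the sum $Y$ of Lemma 2 behaves like a quadratic form in few variables.

**Lemma 4.** *Let $S_0,S_1,\dots,S_M$ be sources, and let $Y_j$ be the sum of Lemma 2 for $S_0$ and $S_j$. Suppose that there are vectors $v_j\in\mathbb R^K$ and, for each run $x$, a positive semidefinite matrix $\Gamma(x)$, with $\|v_j\|_2^2\le R$ and $\operatorname{tr}\Gamma(x)\le R$, such that*
$$y_j(x)=\min(1,v_j^\top\Gamma(x)v_j)$$
*is within a factor $\kappa\ge1$ of $\min(1,Y_j(x))$. Suppose also that there are strategies $\pi_1,\dots,\pi_M$ with*
$$h_{\pi_i}(S_i,S_0)\ge\frac\epsilon8,\qquad h_{\pi_i}(S_j,S_0)\le\frac{\epsilon}{200\kappa M}\quad\text{for }j>i.$$
*Then $M\le K\log(1+3840\,\kappa MR^2/\epsilon^2)$.*

*Proof.* Put $s=\epsilon^2/(1920\kappa)$, and take expectations under $S_0$ and $\pi_i$. Lemma 2 gives $Ey_i\ge2s$ and
$$2M\sum_{j>i}Ey_j\le12\kappa M^2\left(\frac{\epsilon}{200\kappa M}\right)^2\le s.$$
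So some run $x_i$ satisfies $y_i(x_i)\ge s+2M\sum_{j>i}y_j(x_i)$. In particular $y_j(x_i)<1$ for $j>i$, so these values are not truncated. The matrix $\Gamma_i=\Gamma(x_i)/y_i(x_i)$ therefore has trace at most $R/s$ and satisfies
$$v_i^\top\Gamma_iv_i\ge1,\qquad v_j^\top\Gamma_iv_j\le\frac1{2M}\quad\text{for }j>i.$$

Let $W_i=I/(2R)+\Gamma_1+\dots+\Gamma_i$. Then $v_i^\top W_{i-1}v_i\le1$, and hence $v_i^\top W_iv_i\ge2v_i^\top W_{i-1}v_i$. All eigenvalues of $W_{i-1}^{-1/2}W_iW_{i-1}^{-1/2}$ are at least 1, and one is at least 2. So the determinant at least doubles at each step, and
$$2^M\le\det W_M/\det W_0\le(1+2MR^2/s)^K.\qquad\square$$

To obtain the quadratic form, we replace each machine by a source with a short memory. For a distribution $b$ on states, write $b_w=bM_w/\|bM_w\|_1$. Let $u$ be the uniform distribution.

**Lemma 5.** *Consider a $(\mu,m)$-observable machine, and put $\ell_0=m\lceil16n^{12}/\mu^2\rceil$. Let $w$ consist of the first $k\ell_0$ steps from any distribution $b$, under any strategy. Then $E\|b_w-u_w\|_1\le2\sqrt n\,2^{-k}$.*

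*Proof.* For row vectors let $\|x\wedge x'\|_1=\sum_{i<j}|x_ix'_j-x_jx'_i|$. For probability vectors,
$$\|x\wedge x'\|_1\le\|x-x'\|_1\le2\|x\wedge x'\|_1.$$
Let $\Delta(M)$ be the maximum of $\|x\wedge x'\|_1$ over pairs of rows of $M$. This is the $L_1$ operator norm of the second exterior power of $M$, so it is submultiplicative. Define
$$G_t(\pi)=\sum_w\pi(w)\sqrt{\Delta(M_w)},$$
where $w$ ranges over words of $t$ steps. As $\sqrt{\Delta(M_w)}$ is at most the largest row sum of $M_w$, we always have $G_t(\pi)\le n$.

Put $B=\ell_0/m$. Fix two states and start the machine in one of them, chosen by a fair coin. After $t$ steps, let $\beta$ and $1-\beta$ be the posterior probabilities of the two starts. Let $x,x'$ be the corresponding distributions of the current state, and put $X_t=\beta(1-\beta)\|x-x'\|_1$, with $X_t=0$ if $\beta\in\{0,1\}$.

By Pinsker's inequality and observability, the conditional mutual information between the coin and the next $m$ steps is at least
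$$\tfrac12\beta(1-\beta)\mu^2\|x-x'\|_1^2\ge2\mu^2X_t^2.$$
The total information is at most $\ln2$. Hence the average of $E\sqrt{X_{im}}$ over $0\le i<B$ is at most $(B\mu^2)^{-1/4}$.

This pair of rows contributes at most $2E\sqrt{X_t}$ to $G_t(\pi)$. Summing over pairs, some $i<B$ has $G_{im}(\pi)\le n^2(B\mu^2)^{-1/4}$. By submultiplicativity the remaining steps cost a factor at most $n$. So $G_{\ell_0}(\pi)\le1/2$ for every $\pi$, and consequently $G_{k\ell_0}(\pi)\le2^{-k}$.

Finally, $\|b_w\wedge u_w\|_1\le1$ and $\|bM_w\|_1\le n\|uM_w\|_1$. Thus
$$\|bM_w\|_1\,\|b_w-u_w\|_1\le2\|bM_w\|_1\sqrt{\frac{\Delta(M_w)}{\|bM_w\|_1\|uM_w\|_1}}\le2\sqrt{n\,\Delta(M_w)}.$$
Multiply by $\pi(w)$ and sum. $\square$

Apply Lemma 5 with $\mu/2$, and set $\ell=\Lambda\ell_0\le\Lambda^2$. For a history of more than $\ell$ steps, let $w$ be its last $\ell$ steps and let $b=u$. For any other history, let $w$ be all of it and let $b=\iota$. Define
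$$N_\theta(\sigma)=bM_w\gamma(\cdot,\sigma),\qquad D_\theta=bM_w\mathbf 1.$$
The *window source* $S_\theta$ emits $\sigma$ with probability $p_\theta(\sigma)=N_\theta(\sigma)/D_\theta$. If $D_\theta=0$, it emits a uniform letter. Coupling $\theta$ and $S_\theta$ step by step, Lemma 5 shows that under every strategy their runs have variation distance at most
$$L\sqrt n\,2^{-\Lambda}.\tag{2}$$

**Lemma 6.** *The observable candidates can be partitioned into $\Lambda^{O(d)}$ cells such that any window sources $S_0,\dots,S_M$ from one cell satisfy the first hypothesis of Lemma 4, with $\kappa=36$, $K\le\Lambda^{3d}$ and $\log R=O(\Lambda^3)$.*

*Proof.* Divide $[2^{-\Lambda},1]$ into intervals whose endpoints have ratio $2^{1/(3\ell)}$. Put two machines in one cell if each parameter is zero in both or lies in the same interval in both. There are at most $(3\ell\Lambda+2)^d$ cells.

For a fixed history, $N_\theta(\sigma)$ and $D_\theta$ are polynomials in the parameters, with nonnegative coefficients and degree at most $2\ell+2\le3\ell$. Within a cell, each therefore either vanishes throughout or varies by a factor at most 2.

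Let $\theta_0$ be the machine defining $S_0$. Letters with $N_{\theta_0}(\sigma)=0$ contribute nothing to $Y$. For the others, define
$$F(\theta)=\frac{N_\theta(\sigma)-p_{\theta_0}(\sigma)D_\theta}{D_{\theta_0}\sqrt{p_{\theta_0}(\sigma)}}
=\left(\sqrt{p_\theta(\sigma)}-\sqrt{p_{\theta_0}(\sigma)}\right)\frac{D_\theta}{D_{\theta_0}}\left(1+\sqrt{\frac{p_\theta(\sigma)}{p_{\theta_0}(\sigma)}}\right).$$
The product of the last two factors lies in $[3/4,6]$. Hence $Y$ is within a factor 36 of the sum of $F(\theta)^2$ over all letters and all histories along the run.

The first expression shows that $F$ is a polynomial in $\theta$. Write $F(\theta)=f^\top v_\theta$, where $v_\theta$ lists the monomials of degree at most $3\ell$. Their number is $K\le(3\ell+1)^d\le\Lambda^{3d}$, and $\|v_\theta\|_2^2\le K$. Let $\Gamma(x)$ be the sum of the matrices $ff^\top$ along the run $x$.

The coefficients of each of $N_\theta(\sigma)$ and $D_\theta$ sum to at most $n^{\ell+1}$. The denominator of $F$ is at least $N_{\theta_0}(\sigma)\ge2^{-3\ell\Lambda}/n$. There are at most $L|\Sigma|$ terms, so $\operatorname{tr}\Gamma(x)\le2^{O(\Lambda^3)}$. $\square$

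**Theorem 7.** *For every $(\mu,m)$-observable target with $d$ parameters,* Learner, *with suitable $\alpha$ and $T$, returns an $\epsilon$-accurate machine with probability at least $1-\delta$. The number of runs is at most*
$$\left(\frac{dm}{\mu}\log\frac{2L}{\epsilon\delta}\right)^{O(d)}\frac1{\epsilon^2}.$$

*Proof.* Let $M=\Lambda^{3d+4}$, $\kappa=36$ and $\alpha=\epsilon/(1200\kappa M)$. Let $T$ be one more than $M$ times the number of cells. Since $\log|\Theta|=O(d\Lambda)$, the number of runs is at most $TN_0=\Lambda^{O(d)}/\epsilon^2$. For large $c$ we have $TN_0Ld2^{-\Lambda}\le\delta/2$. So, at a cost of $\delta/2$ in probability, we may assume that the runs come from $\theta^*$.

Assume the conclusion of Lemma 3, and suppose that $T$ stages are executed. Then $M+1$ of the machines $\theta_i$ lie in one cell. Call their window sources $S_1,\dots,S_M,S_0$, in this order, and renumber the strategies accordingly. By (2), each machine is within Hellinger distance $\alpha$ of its window source. The triangle inequality through $\theta^*$ gives
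$$h_{\pi_i}(S_i,S_0)\ge\epsilon/4-4\alpha\ge\epsilon/8,\qquad h_{\pi_i}(S_j,S_0)\le6\alpha=\frac{\epsilon}{200\kappa M}\quad(j>i).$$
Lemmas 4 and 6 now give $M=O(\Lambda^{3d+3})$, a contradiction.

So the algorithm stops because all survivors are within $\epsilon/2$ of each other under every strategy. One of them is $\theta^*$, which is within $\epsilon/2$ of the target. $\square$

For deterministic machines there is a much smaller quadratic form.

**Theorem 8.** *For every $\mu$-separated deterministic target,* Learner, *with suitable $\alpha$ and $T$, returns an $\epsilon$-accurate machine with probability at least $1-\delta$, using $\mathrm{poly}(n,|A|,|\Sigma|,1/\mu,\log(2L/\epsilon\delta))/\epsilon^2$ runs.*

*Proof.* For a candidate $\theta$ and a state $q$ of $\theta^*$, let $\bar q$ be a state of $\theta$ whose emission law is closest to that of $q$ in variation distance. For each transition $e=(q,\sigma,a)$ of $\theta^*$, let $v_\theta(e)$ be the Hellinger distance between the emission laws of $\tau_{\theta^*}(q,\sigma,a)$ and $\tau_\theta(\bar q,\sigma,a)$. Add one coordinate comparing the initial states. Let $\Gamma(x)$ be the diagonal matrix that counts the first $L-1$ transitions of $\theta^*$ on $x$, with entry 1 in the extra coordinate.

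The states of $\theta$ are $\mu/2$-separated. So whenever the current emission laws of the two machines are at Hellinger distance below $\mu/4$, the current states are $q$ and $\bar q$ for some $q$. Thus $Y$ and $v_\theta^\top\Gamma(x)v_\theta$, as sums over time, agree up to and including the first term that is at least $\mu^2/16$. They are therefore equal, or both at least $\mu^2/16$.

Lemma 4 applies with $S_0=\theta^*$, $\kappa=16/\mu^2$, $K=n|\Sigma||A|+1$ and $R=\max(2K,L)$. Take $T=M=\Lambda^2$ and $\alpha=\epsilon/(1200\kappa M)$. By Lemmas 3 and 4, fewer than $T$ stages are executed. The number of runs is $\Lambda^{O(1)}/\epsilon^2$, and rounding is handled as in Theorem 7. $\square$

## 5 Hard Targets

### 5.1 The Machines

Let $n\ge4$, $|\Sigma|\ge2n$ and $L\ge n^{Cn}$, for a large absolute constant $C$. Put
$$r=n-3,\qquad g=\left\lfloor\frac{|\Sigma|-n}4\right\rfloor,\qquad\lambda=\sqrt{\frac8{17r}},\qquad J=\left\lfloor\frac{\log L}{50\log(1/\lambda)}\right\rfloor.$$
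Then $J\ge8r$, and $J$ exceeds any absolute constant that we require. Also
$$\lambda<0.7,\qquad3r\le\lambda^{-3},\qquad L\ge\lambda^{-50J}.\tag{3}$$

The states are *idle*, *won*, *lost*, and a cycle $1,\dots,r$. The machine starts idle. The states *won* and *lost* are absorbing, and each emits a letter of its own. The other transitions depend on two small numbers $p$ and $\rho$, chosen below.

| State | Input *wait* | Input *claim* |
|---|---|---|
| idle | to 1 with probability $p$, otherwise idle | to *lost* with probability $\rho$, otherwise idle |
| $i$ | to the next state of the cycle with probability $\lambda$, otherwise idle | to *won* |

A stay in the cycle is an *excursion*. The remaining letters in use are a blank, $r$ signatures, and $4g$ ordinary letters $(e,k)$, with $1\le e\le g$ and $0\le k\le3$.

The idle state emits from a law $\nu$. It gives probability $1/(4r)$ to each signature, $1/(16rg)$ to each ordinary letter, and the rest, which is at least $1/2$, to the blank. State $i$ emits its own signature with probability $1/2$, and the letter $(e,k)$ with probability
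$$\frac{1+\frac12\cos(\phi_{i,e}+k\pi/2)}{8g}.$$
The $rg$ angles $\phi=(\phi_{i,e})$ are the only unknowns. We give them the independent uniform prior.

Let $f_i=\gamma(i,\cdot)/\nu$, taken to be zero outside the support of $\nu$. Its nonzero values lie in $[r,3r]$. Reading subscripts of $f$ cyclically, define
$$Z_j(\phi;y_1,\dots,y_j)=\lambda^j\prod_{i=1}^jf_i(y_i),\qquad\omega=\left(1+\frac{J}{68rg}\right)^{-rg/2}.$$
Note that $\sqrt\omega\ge e^{-J/272}\ge\lambda^{J/2}$.

**Lemma 9.** *These machines are $(1/4,1)$-observable, and $Z_j\le\lambda^{-2j}$. If the $y_i$ are independent with law $\nu$, then $EZ_j=\lambda^j$, $EZ_j^2=1$, and*
$$E_y\big(E_\phi Z_j\big)^2\le\omega\qquad\text{for }j\ge J/4.$$

*Proof.* Let $v$ be a signed vector on the states. Consider only the two final letters, the blank and the signatures. The image of $v$ under the emission matrix has $L_1$ norm at least
$$|v_{\rm won}|+|v_{\rm lost}|+\frac{|v_{\rm idle}|}2+\sum_{i=1}^r\left|\frac{v_i}2+\frac{v_{\rm idle}}{4r}\right|\ge\frac{\|v\|_1}4.$$
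The bound on $Z_j$ follows from (3), and $EZ_j=\lambda^j$ from $E_\nu f_i=1$. For two choices $\phi,\phi'$ of the angles, direct summation gives
$$\lambda^2E_\nu[f_if_i']=1-\frac1{17g}\sum_{e=1}^g\big(1-\cos(\phi_{i,e}-\phi'_{i,e})\big).$$
Taking $\phi'=\phi$ yields $EZ_j^2=1$.

Now take $\phi,\phi'$ independent, and let $j\ge J/4$. Each state of the cycle occurs at least $J/(8r)$ times in the product defining $Z_j$. With $\beta=J/(136rg)$ and $\psi$ a uniform angle, it follows that
$$E_y(E_\phi Z_j)^2\le\big(Ee^{-2\beta\sin^2\psi}\big)^{rg}.$$
A standard Gaussian can be written as $X=U\sin\psi$, with $U$ independent of $\psi$ and $EU^2=2$. By Jensen's inequality, $Ee^{-2\beta\sin^2\psi}\le Ee^{-\beta X^2}=(1+2\beta)^{-1/2}$. $\square$

We now choose $p$ and $\rho$. Since $EZ_J=\lambda^J$, the values of $Z_J$ below $\lambda^{-J}/2$ contribute at most $1/2$ to $EZ_J^2=1$. All nonzero values lie in $[(\lambda r)^J,(3\lambda r)^J]$, which meets at most $3J$ intervals $[z,2z)$ with $z$ a power of two. So for each $\phi$ one of these intervals satisfies
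$$\lambda^{-J}/4\le z\le\lambda^{-2J},\qquad\chi_\phi:=\Pr_y[z\le Z_J<2z]\ge\frac1{24Jz^2}.\tag{4}$$
Fix one $z$ for which (4) holds on a set $\mathcal G$ of angles of prior probability at least $1/(3J)$. The hard targets are those with $\phi\in\mathcal G$ and
$$p=\frac{10^4J^2z}{L},\qquad\rho=\frac{pz}{100}.$$
By (3) and (4), each of $\rho$, $Jp(3r)^J$ and $4Lp\rho$ is less than $1/100$.

### 5.2 The Lower Bound

A run *wins* if it contains the letter emitted by the state *won*. Winning is easy when the angles are known.

**Lemma 10.** *For each $\phi\in\mathcal G$, some strategy wins with probability at least $0.9$.*

*Proof.* Play $\lfloor(L-1)/(J+1)\rfloor\ge L/(4J)$ rounds of $J+1$ inputs each, and wait thereafter. In a round, wait $J$ times and compute $Z_J$ on the $J$ letters that follow these inputs. Then claim if $z\le Z_J<2z$, and otherwise wait.

Suppose that a round starts idle. An excursion begins at once and lasts $J$ steps with probability $p\lambda^{J-1}$. Its letters have density $\prod f_i$ with respect to $\nu^J$. So the round wins with probability at least $pz\chi_\phi$.

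Any excursion occurs during the $J$ waits with probability at most $Jp$, and every path of states gives the letters density at most $(3r)^J$. So a claim is made with probability at most $(1+Jp(3r)^J)\chi_\phi\le2\chi_\phi$, and the round is lost with probability at most $2\rho\chi_\phi$.

At any given time, the machine is in the cycle with probability at most $p/(1-\lambda)\le4p$. Let $W$ and $D$ be the probabilities of winning and losing, and let $I$ be the expected number of rounds that start idle. Then
$$W\ge pz\chi_\phi I,\qquad D\le2\rho\chi_\phi I+4Lp\rho\le W/50+0.01\le0.03.$$
Also $I\ge(1-W-D-4p)L/(4J)$ whenever the right side is positive. By (4) and the choice of $p$, this gives $W\ge100(1-W-D-4p)$, and hence $W\ge0.9$. $\square$

Let the *null machine* be the same machine with the probability of leaving the idle state on *wait* set to zero. It does not depend on $\phi$, and it never wins. Let the *cut machine* be the target modified so that an excursion that has lasted $3J$ steps returns to idle on the next *wait*. Under any strategy, the runs of the target and the cut machine have variation distance at most
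$$Lp\lambda^{3J}\le10^4J^2\lambda^J.\tag{5}$$

**Lemma 11.** *Let $Y_\phi$ be the sum of Lemma 2 for the null machine and the cut machine. Draw $\phi$ from the prior conditioned on $\mathcal G$, and independently draw a run of the null machine under any fixed strategy. Then $EY_\phi=O(J^4\sqrt\omega)$.*

*Proof.* Generate the null run from independent letters $y_1,\dots,y_L$ of law $\nu$, which are shown until the run is lost. Steps after that contribute nothing. Write $Z_{t,j}$ for $Z_j$ evaluated at $y_{t-j+1},\dots,y_t$, or zero if $j\ge t$. Let $b_t$ be the posterior probability, for the cut machine, of being in the cycle after the $t$th letter.

Take a path of states that ends with an excursion of age $j$, and replace that excursion by $j$ idle steps. The ratio of the two joint probabilities is $pZ_{t,j}/(\lambda(1-p)^j)$. For each $j$ the replacement is injective, so
$$b_t\le\frac{2p}\lambda\sum_{j=1}^{3J}Z_{t,j}.\tag{6}$$

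*Waiting steps.* The next state is in the cycle with probability at most $b_t+p$. The density of the next letter with respect to $\nu$ therefore differs from 1 by at most $3r(b_t+p)$. By (3), (4), (6) and Lemma 9, this is $O(J^3\lambda^{-9J}/L)$. The squared Hellinger distance is at most the square of this quantity. All waiting steps together contribute
$$O(J^6\lambda^{-18J}/L)=O(\lambda^J).$$

*Claims.* The next letter announces a win with probability $b_t$, and otherwise has its null law. The squared Hellinger distance is at most $2b_t$. Let $C_t$ indicate that a claim is made at time $t$ while the run is not yet lost. Each such claim loses with probability $\rho$, so $\sum_tEC_t\le1/\rho$. By (6), the claims contribute at most
$$\frac4\lambda\sum_{j=1}^{3J}B_j,\qquad\text{where }B_j=p\sum_tE[C_tZ_{t,j}].$$

For $j<J/4$ we have $Z_{t,j}\le\lambda^{-J/2}$, and so
$$B_j\le\frac p\rho\,\lambda^{-J/2}=\frac{100}z\,\lambda^{-J/2}\le400\lambda^{J/2}.$$
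For $j\ge J/4$, removing the conditioning on $\mathcal G$ costs a factor at most $3J$. The indicators $C_t$ are independent of $\phi$, so the Cauchy–Schwarz inequality and Lemma 9 give
$$B_j\le3Jp\sum_tE\big[C_t\,E_\phi Z_{t,j}\big]\le3Jp\sqrt{L\omega/\rho}=3000J^2\sqrt\omega.$$
Since $1/\lambda\le J$ and $\lambda^{J/2}\le\sqrt\omega$, the lemma follows. $\square$

**Theorem 12.** *There are absolute constants $c',C>0$ with the following property. Let $n\ge4$, $|\Sigma|\ge2n$, $|A|=2$ and $L\ge n^{Cn}$. There is a family of $(1/4,1)$-observable machines, each admitting a strategy that wins with probability at least $0.9$, for which the following holds. If a learner uses at most $N$ runs and, on each of these machines, with probability at least $1/2$ outputs a strategy that wins with probability at least $1/2$, then*
$$N+1\ge\frac{c'}{\log^4L}\left(1+\frac{c'\log L}{n|\Sigma|\log n}\right)^{n|\Sigma|/256}.$$

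*Proof.* Use the hard targets and Lemma 10. Pad the learner's experiment to exactly $N$ runs, and append one run under the strategy that it outputs. On each target, this last run wins with probability at least $1/4$. On the null machine it never wins.

An event impossible under one law has probability at most $h^2$ under the other. Apply Lemma 2 to the whole experiment, for the null and cut machines, with the learner's random choices fixed. Then average over these choices and over $\phi\in\mathcal G$. Under the null machine, the strategy used in each run is independent of $\phi$, so Lemma 11 applies to each run. Together with (5), this gives
$$\frac14\le(N+1)\left(10^4J^2\lambda^J+O(J^4\sqrt\omega)\right)=(N+1)\,O(J^4\sqrt\omega).$$
Finally, $n|\Sigma|/64\le rg\le n|\Sigma|$ and $J=\Theta(\log L/\log n)$. $\square$

**Corollary 13.** *Consider $(1/4,1)$-observable machines with two inputs, and let $\epsilon=\delta=1/10$.*

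1. *Suppose that $n\ge4$, $|\Sigma|\ge2n$ and $C\le d\le\sqrt{\log L}$, where $C$ is a large absolute constant. Then the optimal number of runs is $(\log L)^{\Theta(d)}$.*
2. *If $n=4$ and $|\Sigma|=\lceil\log L\rceil$, then $L^{\Omega(1)}$ runs are necessary as $L\to\infty$.*

*Proof.* Given a $1/10$-accurate hypothesis for a hard target, a strategy that is best for the hypothesis wins on the target with probability at least $0.7$. So Theorem 12 applies to learning.

In the first case $d/3\le n|\Sigma|\le d$, the condition on $L$ holds, and the base of the power is at least $(\log L)^{1/3}$. This gives $(\log L)^{\Omega(d)}$, and Theorem 7 gives $(\log L)^{O(d)}$. In the second case the base is bounded below by a constant greater than 1, and the exponent is proportional to $\log L$. $\square$

## 6 Conclusions

Length is cheap when states are visible, and remains cheap for deterministic machines with separated emissions. Hidden nondeterminism changes this, even when a single letter is highly informative about the state. The cost is then polylogarithmic for each fixed size, but the exponent grows with the number of parameters, and a logarithmic alphabet makes the cost polynomial.

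Several questions remain open. Our exponents match up to a constant factor when $n|A|=O(|\Sigma|)$, since extra inputs can be copies of *wait*. We have not determined the exponent for much larger input alphabets. For $m>1$, Definition 1 requires informative prefixes under every strategy, so Theorem 7 does not cover machines that reveal their state only after special inputs. We do not know whether polylogarithmically many runs suffice for those machines, or for arbitrary machines of fixed size. Finally, Learner searches exhaustively over machines and strategies, and we make no claim that it is computationally efficient.
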